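# Scalarized Solutions of Relaxed Invex Set-Valued Problems and Minty Inequalities without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued maps between Banach spaces such that positive functionals attain their minima on each value. The maps are relaxed $K$-invex, with a nonnegative constant, for a kernel $\eta$ satisfying Condition C. Oveisiha and Aghabagloo proved that solutions of a generalized Minty variational-like inequality are scalarized solutions, assuming also Asplund spaces, an epi-Lipschitz map, Condition A and a positive constant. We remove these four assumptions and allow any perturbation of order $o(\|\eta\|)$. The inequality is needed only at the candidate point and along one sequence tending to it on each $\eta$-segment. For maps with closed graph, we prove that the test at the candidate can always be omitted, on nondegenerate segments, if and only if the closed convex pointed cone $K$ has a bounded base. For everywhere subdifferentiable maps, we also determine the pairs of constants for which the two solution sets always coincide.

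*2020 Mathematics Subject Classification.* 49J40, 49J53, 90C29, 46B40.

*Keywords.* Minty variational-like inequality, normal subdifferential, relaxed invexity, bounded base, James' theorem.

## 1. Introduction

An inequality of Minty type [10] tests a candidate solution with derivatives taken at the other feasible points. Giannessi [8] related such inequalities to differentiable convex vector optimization. Yang et al. [18] extended his principle to pseudoconvex functions, and Crespi et al. [5] to general ordering cones in finite dimensions. Variational-like versions for locally Lipschitz functions appear in [1, 4, 16], and Oveisiha and Zafarani [17] studied scalarized inequalities for set-valued maps.

Later, Oveisiha and Aghabagloo [15] added a quadratic perturbation of either sign and obtained the generalized Minty variational-like inequality (GMVLI). Their main result [15, Theorem 4.6] states that every solution of (GMVLI) is a scalarized solution. It requires Asplund spaces, an epi-Lipschitz map, Conditions A and C, and relaxed $K$-invexity with a positive constant. Closedness of the graph and attainment of the scalarizations are standing assumptions there.

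Minty principles for non-Lipschitz set-valued maps are known in terms of Dini derivatives. Crespi, Hamel and Schrage [6] work under lower semicontinuity assumptions. Crespi, Rocca and Schrage [7] assume radial upper Hausdorff continuity and a compact value at the candidate. These papers treat unperturbed inequalities, other solution concepts and other convexity classes, so our results do not contain theirs. They do raise the question of whether semicontinuity has to be assumed at all.

In this paper we answer that question for the problem of [15]. We keep attainment and Condition C, and prove the following.

1. For relaxed $K$-invex maps with a nonnegative constant, the conclusion of [15, Theorem 4.6] holds in all Banach spaces, without any continuity assumption and without Condition A. The perturbation may be any $o(\|\eta\|)$, and this order is optimal. Invexity and the inequality are needed only on a thin test set containing the candidate (Theorem 4.3(a)).
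2. If the test set omits the candidate, no subgradient is required there. The conclusion then holds for all such maps with closed graph if and only if $K$ has a bounded base (Theorems 4.3(b) and 4.6). Neither reflexivity nor the Radon–Nikodým property is needed, and the values need not be convex or compact.
3. For everywhere subdifferentiable maps with invexity constant $\alpha\in\mathbb R$, the solutions of (GMVLI) with constant $\beta$ always coincide with the scalarized solutions if and only if $\alpha\ge0$ and $\beta\le2\alpha$ (Theorem 4.8 and Example 4.9).

The first and third results are elementary and use Minty's device of approaching the candidate along a segment. The second rests on the extensions of James' theorem due to Moors and White [13] and Moors and Tan [12].

Section 2 collects definitions and quoted results. Section 3 treats limits of marginal functions and cones without a bounded base. Section 4 contains the main theorems, and Section 5 concludes.

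## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Banach spaces. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and regard $Y$ as a subspace of $Y^{**}$. A closed convex pointed cone $K\subset Y$ defines the order $a\le b\iff b-a\in K$. Put
$$K^+:=\{y^*\in Y^*: y^*(k)\ge0\ \ \forall k\in K\},\qquad S^+:=K^+\cap S_{Y^*}.$$

The cone $K$ *has a bounded base* if some $p\in Y^*$ satisfies $p(k)\ge\|k\|$ for all $k\in K$. In that case $p\in\operatorname{int}K^+$. Otherwise, the separation theorem gives $0\in\operatorname{cl}\operatorname{conv}(K\cap S_Y)$. The cone is *normal* if there is $R>0$ such that $0\le a\le b$ implies $\|a\|\le R\|b\|$.

**Definition 2.1.** [14] Let $E$ be a subset of a Banach space, $z\in E$ and $\varepsilon\ge0$. A functional $z^*$ is an *$\varepsilon$-normal* to $E$ at $z$ if
$$\limsup_{u\to z,\ u\in E}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon .$$
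The *basic normal cone* $N(z;E)$ consists of the weak* limits of sequences of $\varepsilon_n$-normals at points $z_n\in E$, where $z_n\to z$ and $\varepsilon_n\to0$.

If a curve $\gamma:[s,s+\delta)\to E$ has a right derivative at $s$, then every $\varepsilon$-normal $z^*$ at $\gamma(s)$ satisfies
$$\langle z^*,\gamma'(s)\rangle\le\varepsilon\|\gamma'(s)\|.\tag{1}$$

Throughout, $\Omega\subset X$ is nonempty and *invex* with respect to $\eta:\Omega\times\Omega\to X$. This means that $z+t\eta(x,z)\in\Omega$ for $x,z\in\Omega$ and $t\in[0,1]$. For $F:\Omega\rightrightarrows Y$ and $y^*\in K^+$, put
$$\operatorname{epi}F:=\{(x,y):x\in\Omega,\ y\in F(x)+K\},$$
$$f_{y^*}(x):=\inf y^*(F(x)),\qquad M_{y^*}(x):=\{y\in F(x):y^*(y)=f_{y^*}(x)\}.$$

As in [15], **we always assume that $M_{y^*}(x)\ne\emptyset$ for all $x\in\Omega$ and $y^*\in K^+$.** Closedness of the graph $\operatorname{gr}F$ is assumed only where stated. For fixed $x$, the function $y^*\mapsto f_{y^*}(x)$ is finite, superadditive, positively homogeneous and upper semicontinuous on $K^+$. It is therefore continuous on $\operatorname{int}K^+$.

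**Definition 2.2.** [2] The *normal subdifferential* of $F$ at $(x,y)\in\operatorname{epi}F$ in the direction $y^*$ is
$$\partial F(x,y)(y^*):=\{\xi\in X^*:(\xi,-y^*)\in N((x,y);\operatorname{epi}F)\}.$$
We write $\partial_{y^*}F(x):=\bigcup_{y\in M_{y^*}(x)}\partial F(x,y)(y^*)$. We call $F$ *subdifferentiable on* $T\subset\Omega$ if this set is nonempty for all $x\in T$ and $y^*\in S^+$.

**Definition 2.3.** The map $F$ is *relaxed $K$-invex on $T\subset\Omega$ with constant $\alpha\in\mathbb R$* if
$$f_{y^*}(x)-f_{y^*}(z)\ge\langle\xi,\eta(x,z)\rangle+\alpha\|\eta(x,z)\|^2\tag{2}$$
for all $y^*\in S^+$, $z\in T$, $\xi\in\partial_{y^*}F(z)$ and $x\in\Omega$. For $T=\Omega$, this is [15, Definition 3.1(ii)].

**Condition C.** [11] For all $x,z\in\Omega$ and $t\in[0,1]$,
$$\eta(z,z+t\eta(x,z))=-t\eta(x,z),\qquad \eta(x,z+t\eta(x,z))=(1-t)\eta(x,z).$$

**Remark 2.4.** Put $v=\eta(x,z)$ and $z_t=z+tv$. Condition C gives the known identities (see [15, Remark 2.10])
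$$\eta(x,z_t)=(1-t)v,\qquad \eta(z_s,z_t)=(s-t)v\qquad(s,t\in[0,1]).\tag{3}$$
For $s<t$, the first identity of Condition C, applied to
$$z_t=z_s+\tfrac{t-s}{1-s}\,\eta(x,z_s)\quad\text{and}\quad z_s=z_t+\tfrac{t-s}{t}\,\eta(z,z_t),$$
yields the values of $\eta(z_s,z_t)$ and $\eta(z_t,z_s)$. With parameter $0$, it shows that $\eta$ vanishes on the diagonal.

We need two results related to James' theorem. For a convex function, $\partial$ denotes the subdifferential of convex analysis.

**Theorem 2.5.** [13, Theorem 4.13] *Let $U\subset Y^*$ be nonempty, open and convex, and let $h:U\to\mathbb R$ be continuous and convex. If $\partial h(y^*)\cap Y\ne\emptyset$ for every $y^*\in U$, then $\partial h(y^*)\subset Y$ for every $y^*\in U$.*

**Theorem 2.6.** [12] *Let $\varphi:Y\to\mathbb R\cup\{+\infty\}$ be proper, and let $U\subset Y^*$ be nonempty and open. Suppose that $y^*-\varphi$ attains a finite maximum for every $y^*\in U$. Then, for all $y^*$ in a dense $G_\delta$ subset of $U$, this maximum is strong: every maximizing sequence converges in norm to the maximizer.*

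## 3. Bounded Bases and Limits of Marginal Functions

In this section we show that locally uniform convergence of attained minimal values forces the minimizers to converge for a dense set of functionals. We then construct the sets needed when $K$ has no bounded base.

**Theorem 3.1.** *Let $A\subset Y^*$ be nonempty and open. Let $C_n\subset Y$ be sets on which every $y^*\in A$ attains its minimum $g_n(y^*)$. Suppose that $g_n$ converges locally uniformly on $A$ to a real-valued function $g$. Then, for all $y^*$ in a dense subset of $A$, every sequence $y_n\in C_n$ with $y^*(y_n)=g_n(y^*)$ converges in norm.*

*Proof.* It suffices to find one such functional in each open ball $U\subset A$ on which the convergence is uniform. On $U$, put $h_n=-g_n$ and $h=-g$. After discarding finitely many indices, we have $|h_n-h|\le\delta_n$ on $U$, where $0<\delta_n\to0$.

Each $h_n$ is finite, convex and lower semicontinuous, hence continuous. So $h$ is also continuous and convex. If $y$ minimizes $y^*\in U$ on $C_n$, then $-y\in\partial h_n(y^*)$. By Theorem 2.5, all subgradients of $h_n$ belong to $Y$.

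We first pass this property to $h$, by the argument of Brøndsted and Rockafellar [3]. Let $y_0^*\in U$ and $z^{**}\in\partial h(y_0^*)$, and let $B\subset U$ be a closed ball centered at $y_0^*$. The point $y_0^*$ minimizes $h_n-z^{**}$ on $B$ up to $2\delta_n$. Ekeland's principle gives $u_n^*\in B$, with $\|u_n^*-y_0^*\|\le\sqrt{2\delta_n}$, that minimizes
$$h_n-z^{**}+\sqrt{2\delta_n}\,\|\cdot-u_n^*\|$$
on $B$. For large $n$, the point $u_n^*$ is interior to $B$. The convex sum rule then gives $w_n\in\partial h_n(u_n^*)\subset Y$ with $\|w_n-z^{**}\|\le\sqrt{2\delta_n}$. Since $Y$ is closed in $Y^{**}$, we get $z^{**}\in Y$.

Now define
$$\varphi(y):=\sup_{u^*\in U}\big(u^*(y)-h(u^*)\big),\qquad y\in Y.$$
For $y^*\in U$ we have $y^*-\varphi\le h(y^*)$, with equality on the nonempty set $\partial h(y^*)\subset Y$. Thus $\varphi$ is proper, and Theorem 2.6 provides $y^*\in U$ for which $y^*-\varphi$ has a strong maximum.

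Let $y_n$ minimize this $y^*$ on $C_n$, and put $z_n=-y_n\in\partial h_n(y^*)$. Then
$$\varphi(z_n)\le\sup_{u^*\in U}\big(u^*(z_n)-h_n(u^*)\big)+\delta_n
=y^*(z_n)-h_n(y^*)+\delta_n\le y^*(z_n)-h(y^*)+2\delta_n .$$
So $(z_n)$ is a maximizing sequence for $y^*-\varphi$, and it converges. □

**Corollary 3.2.** *Suppose that $K$ has a bounded base and $\operatorname{gr}F$ is closed. Let $x_n\to\bar x$ in $\Omega$, and suppose that $f_{y^*}(x_n)\to g(y^*)\in\mathbb R$ locally uniformly in $y^*\in\operatorname{int}K^+$. Then $f_{y^*}(\bar x)\le g(y^*)$ for every $y^*\in\operatorname{int}K^+$.*

*Proof.* Apply Theorem 3.1 with $C_n=F(x_n)$. For densely many $y^*\in\operatorname{int}K^+$, a sequence $y_n\in M_{y^*}(x_n)$ converges to some $\bar y$. Closedness of the graph gives $\bar y\in F(\bar x)$, so $f_{y^*}(\bar x)\le y^*(\bar y)=g(y^*)$. Both $f_{y^*}(\bar x)$ and $g(y^*)$ are continuous on $\operatorname{int}K^+$, and the assertion follows. □

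**Lemma 3.3.** *Suppose that $K$ has no bounded base, and let $\delta_k\in(0,1]$ for $k\ge0$. Then there are $e\in K\setminus\{0\}$ and nonempty finite sets $A_k\subset K$ such that:*

(i) *$0\le\min y^*(A_k)\le\delta_k\,y^*(e)$ for all $y^*\in K^+$;*

(ii) *$\|\lambda a+(1-\lambda)a'\|\ge k$ for all $a\in A_k$, $a'\in A_{k+1}$ and $\lambda\in[0,1]$;*

(iii) *if $K$ is not normal, then $a\le\delta_ke$ for all $a\in A_k$;*

(iv) *if $\operatorname{int}K\neq\emptyset$, then $e+B_Y\subset K$.*

*Proof.* We construct $A_k$ together with $b_k\in K$ such that $\|b_k\|\le2^{-k}\delta_k$ and $b_k$ dominates a convex combination of $A_k$.

Suppose first that $K$ is normal, with constant $R$. Since $0\in\operatorname{cl}\operatorname{conv}(K\cap S_Y)$, there is a finite set $A_k\subset K$ of vectors of norm $2R(k+1)$ having a convex combination $b_k$ with $\|b_k\|\le2^{-k}\delta_k$. In (ii), one of the two summands has norm at least $R(k+1)$, and it lies between $0$ and the sum. Normality gives (ii).

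Suppose next that $K$ is not normal. By scaling, there are pairs $0\le a\le b$ with $\|a\|$ arbitrarily large and $\|b\|$ arbitrarily small. Choose inductively $0\le a_k\le b_k$ with $\|b_k\|\le2^{-k}\delta_k$ and
$$\|a_0\|\ge2,\qquad \|a_{k+1}\|\ge\|a_k\|+2k+2,\qquad \ell_k(a_{k+1})\ge-1,$$
where $\ell_k\in S_{Y^*}$ satisfies $\ell_k(a_k)=\|a_k\|$. To meet the last condition, take $0\le a\le b_{k+1}$ with $\|a\|\ge\|a_k\|+2k+3$. Put $a_{k+1}=a$ if $\ell_k(a)\ge0$, and $a_{k+1}=b_{k+1}-a$ otherwise.

Let $A_k=\{a_k\}$. For $\lambda\ge\frac12$, applying $\ell_k$ shows that the norm in (ii) is at least $\frac12\|a_k\|-1\ge k$. For $\lambda\le\frac12$, it is at least $\frac12(\|a_{k+1}\|-\|a_k\|)\ge k$.

In both cases choose $e_0\in K\setminus\{0\}$, with $e_0+B_Y\subset K$ if $\operatorname{int}K\ne\emptyset$, and put $e=e_0+\sum_kb_k/\delta_k$. Since $K$ is closed and pointed, $e\in K\setminus\{0\}$ and $b_k\le\delta_ke$. This gives (i), (iii) and (iv). □

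## 4. Minty Inequalities and Set-Valued Optimization Problems

In this section we compare Minty inequalities with the problem
$$\min F(x)\quad\text{subject to}\quad x\in\Omega .$$

**Definition 4.1.** [15] Let $\bar x\in\Omega$.

(i) The point $\bar x$ is a *scalarized solution*, or a solution of (SOP), if $f_{y^*}(\bar x)\le f_{y^*}(x)$ for all $x\in\Omega$ and $y^*\in S^+$.

(ii) The point $\bar x$ solves (GMVLI) *with constant $\beta\in\mathbb R$* if, for all $z\in\Omega$ and $y^*\in S^+$, there is $\xi\in\partial_{y^*}F(z)$ with
$$\langle\xi,\eta(\bar x,z)\rangle+\beta\|\eta(\bar x,z)\|^2\le0 .$$

When $\operatorname{int}K\ne\emptyset$, a solution of (SOP) is *weakly efficient*: $(F(\Omega)-\bar y)\cap(-\operatorname{int}K)=\emptyset$ for some $\bar y\in F(\bar x)$. Indeed, any $\bar y\in M_{y^*}(\bar x)$ with $y^*\in S^+$ will do.

We now weaken (GMVLI). The test sets below are in the spirit of Luc's segment-dense sets [9].

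**Definition 4.2.** (i) A set $T\subset\Omega$ is a *test set for $\bar x$* if, for each $x\in\Omega\setminus\{\bar x\}$, there are positive numbers $t_n\to0$ with $\bar x+t_n\eta(x,\bar x)\in T$.

(ii) Let $\tau\ge0$. The point $\bar x$ solves the *asymptotic Minty variational-like inequality* $(\mathrm{AMVLI})_\tau$ *on $T$* if the following holds. For each $y^*\in S^+$ there is $\omega:[0,\infty)\to[0,\infty)$, with $\omega(r)/r\to0$ as $r\downarrow0$, such that every $z\in T$ admits $\xi\in\partial_{y^*}F(z)$ with
$$\langle\xi,\eta(\bar x,z)\rangle\le\tau\|\eta(\bar x,z)\|+\omega(\|\eta(\bar x,z)\|).\tag{4}$$
For $\tau=0$ we write (AMVLI).

No uniformity in $y^*$ is required. A solution of (GMVLI) solves (AMVLI) on $T=\Omega$, with $\omega(r)=|\beta|r^2$.

If $\eta(x,\bar x)=0$ for some $x\ne\bar x$, then every test set contains $\bar x$. Otherwise $\Omega\setminus\{\bar x\}$ is a test set. So is the part of $\Omega$ lying on any sequence of spheres centered at $\bar x$ whose radii decrease to zero.

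**Theorem 4.3.** *Let $\eta$ satisfy Condition C, let $T$ be a test set for $\bar x\in\Omega$, and let $F$ be relaxed $K$-invex on $T$ with constant $\alpha\in\mathbb R$. Assume one of the following:*

(a) *$\bar x\in T$;*

(b) *$\operatorname{gr}F$ is closed and $K$ has a bounded base.*

*If $\bar x$ solves $(\mathrm{AMVLI})_\tau$ on $T$, then*
$$f_{y^*}(x)-f_{y^*}(\bar x)\ge\alpha\|\eta(x,\bar x)\|^2-\tau\|\eta(x,\bar x)\|\qquad(x\in\Omega,\ y^*\in S^+).\tag{5}$$
*In particular, if $\alpha\ge0$ and $\tau=0$, then $\bar x$ solves (SOP).*

*Proof.* The case $x=\bar x$ is trivial. Fix $x\ne\bar x$, and put $v=\eta(x,\bar x)$ and $r=\|v\|$. If $v=0$, then $\bar x\in T$. Hence $\partial_{y^*}F(\bar x)\ne\emptyset$, and (2) gives (5).

Let $v\neq0$. Choose $1>t_1>t_2>\cdots$, tending to $0$, with $x_n:=\bar x+t_nv\in T$.

*Step 1: estimates along the segment.* Fix $y^*\in S^+$ and write $f=f_{y^*}$. Let $\xi_n\in\partial_{y^*}F(x_n)$ satisfy (4), and define
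$$\psi_n=f(x_n)+\tau rt_n-\alpha r^2t_n^2,\qquad \psi=f(x)+\tau r-\alpha r^2,$$
$$\sigma_n=\langle\xi_n,v\rangle+\tau r-2\alpha r^2t_n .$$
Since $\eta(\bar x,x_n)=-t_nv$, inequality (4) gives $\liminf\sigma_n\ge0$. By (2) and (3), for all $m$ and $n$,
$$\psi_m\ge\psi_n+\sigma_n(t_m-t_n),\qquad \psi\ge\psi_n+\sigma_n(1-t_n).\tag{6}$$
Adding the first inequality for $(m,n)$ and for $(n,m)$ shows that $(\sigma_n)$ is nonincreasing. Hence $\sigma_n\ge0$ for every $n$.

It now follows from (6) that $(\psi_n)$ is nonincreasing and that $\psi_1-\sigma_1t_1\le\psi_n\le\psi$. Thus
$$g(y^*):=\lim\psi_n=\lim f(x_n)$$
is finite, and $g(y^*)\le\psi$. Letting $m\to\infty$ in (6) gives $\psi_n-g(y^*)\le\sigma_nt_n$. Combining this with the second inequality in (6), we obtain
$$0\le\psi_n-g(y^*)\le t_n\big(\psi-g(y^*)\big).$$

Put $c=\tau r+|\alpha|r^2$ and $\kappa=\alpha r^2-\tau r$. Then $|\psi_n-f(x_n)|\le ct_n$ and $\psi\le f(x)+c$. By homogeneity, $g(y^*)=\lim f_{y^*}(x_n)$ exists for every $y^*\in K^+$, and
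$$f_{y^*}(x)\ge g(y^*)+\kappa\|y^*\|,\tag{7}$$
$$|f_{y^*}(x_n)-g(y^*)|\le t_n\,q(y^*),\quad\text{where }q(y^*):=f_{y^*}(x)-g(y^*)+2c\|y^*\|.\tag{8}$$

*Step 2: case (a).* For $y^*\in S^+$ there is $\xi_0\in\partial_{y^*}F(\bar x)$. By (2) and (3),
$$f_{y^*}(x_n)\ge f_{y^*}(\bar x)+t_n\langle\xi_0,v\rangle+\alpha r^2t_n^2 .$$
So $g(y^*)\ge f_{y^*}(\bar x)$, and (7) gives (5).

*Step 3: case (b).* Inequality (8) with $n=1$ yields
$$0\le(1-t_1)\,q(y^*)\le f_{y^*}(x)-f_{y^*}(x_1)+2c\|y^*\|.$$
The right side is continuous on $\operatorname{int}K^+$, so $q$ is locally bounded there. By (8), $f_{y^*}(x_n)\to g(y^*)$ locally uniformly on $\operatorname{int}K^+$. Corollary 3.2 and (7) give
$$f_{y^*}(x)\ge f_{y^*}(\bar x)+\kappa\|y^*\|\qquad(y^*\in\operatorname{int}K^+).$$

Finally, let $y^*\in S^+$, $y\in M_{y^*}(x)$, $p\in\operatorname{int}K^+$ and $\theta>0$. Then $y^*+\theta p\in\operatorname{int}K^+$. The last inequality and superadditivity give
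$$f_{y^*}(x)+\theta p(y)\ge f_{y^*+\theta p}(x)\ge f_{y^*}(\bar x)+\theta f_p(\bar x)+\kappa\|y^*+\theta p\|.$$
Letting $\theta\downarrow0$ proves (5). □

**Corollary 4.4.** *Let $\eta$ satisfy Condition C. Let $F$ be subdifferentiable and relaxed $K$-invex, with constant $\alpha\ge0$, on a test set $T$ for $\bar x$. If (a) or (b) holds, then $\bar x$ solves (SOP) if and only if it solves (AMVLI) on $T$.*

*Proof.* Sufficiency is Theorem 4.3. If $\bar x$ solves (SOP), then (2) with $x=\bar x$ gives (4) with $\tau=0$ and $\omega=0$. □

**Remark 4.5.** (i) Taking $T=\Omega$ in Theorem 4.3(a) gives [15, Theorem 4.6] for every $\alpha\ge0$. The Asplund and epi-Lipschitz assumptions, Condition A and closedness of the graph are not needed.

(ii) Estimate (5) and the order $o(r)$ are sharp. Take $\Omega=X=Y=\mathbb R$, $K=[0,\infty)$, $\eta(x,z)=x-z$ and $F(x)=\{\alpha x^2-\tau x\}$, with $\alpha\ge0$ and $\tau>0$. The point $0$ satisfies (4) with $\omega=0$ but does not solve (SOP). Equality holds in (5) for $x\ge0$.

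(iii) Test sets matter even for convex functions. With the same $Y$, $K$ and formula for $\eta$, let $\Omega$ be the closed unit ball of $\ell^1$ and $F(x)=\{-\sqrt{1-\|x\|}\}$. The subdifferential is empty on the unit sphere, so (GMVLI) has no solution. Corollary 4.4 applies at the minimizer $0$, with $T$ the open ball.

We next show that the assumption on $K$ in case (b) cannot be weakened.

**Theorem 4.6.** *For a closed convex pointed cone $K$ in a Banach space $Y$, the following are equivalent.*

(i) *$K$ has a bounded base.*

(ii) *For all $X$, $\Omega$, $\eta$ and $F$ as in Section 2, with Condition C and $\operatorname{gr}F$ closed, the following holds. If $F$ is relaxed $K$-invex with a nonnegative constant on a test set $T$ for $\bar x$, and $\bar x$ solves (AMVLI) on $T$, then $\bar x$ solves (SOP).*

*If (i) fails, there is a counterexample to (ii) whose values are finite sets, with*
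$$\Omega=[0,\infty)\subset\mathbb R,\quad \eta(x,z)=x-z,\quad \bar x=0,\quad T=(0,\infty),\quad\omega=0.$$
*If moreover $\operatorname{int}K\neq\emptyset$, this map can be chosen relaxed $K$-invex on all of $\Omega$ with constant $\frac12$, and such that $0$ is not weakly efficient.*

*Proof.* Theorem 4.3(b) shows that (i) implies (ii). Suppose that (i) fails.

Choose a nondecreasing $C^2$ function $\lambda_0$ on $(0,\infty)$, equal to $0$ on $(0,\frac12]$ and to $1$ on $[1,\infty)$. For $k\ge1$, put $\lambda_k(t)=\lambda_0(2^kt)-\lambda_0(2^{k-1}t)$. The functions $\lambda_k$ form a locally finite partition of unity on $(0,\infty)$. On $[2^{-k-1},2^{-k}]$, only $\lambda_k$ and $\lambda_{k+1}$ can be nonzero. Choose $\delta_k>0$ with
$$\sum_{k\ge0}\delta_k\big(1+\sup|\lambda_k'|+\sup|\lambda_k''|\big)\le1,\tag{9}$$
and take $e$ and $A_k$ from Lemma 3.3. For $a=(a_k)\in\prod_kA_k$, put
$$c_a(t)=t^2e+\sum_k\lambda_k(t)a_k,\qquad \rho(t)=2t^2-\sqrt t+3 .$$
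Define
$$F(0)=\{3e\},\qquad F(t)=\{\rho(t)e\}\cup\Big\{c_a(t):a\in\prod_kA_k\Big\}\quad(t>0).$$

*Step 1: the graph is closed.* Near each $t>0$, the graph is a finite union of graphs of $C^2$ curves. In particular, the values are finite sets, so the attainment assumption holds. By Lemma 3.3(ii),
$$\|c_a(t)\|\ge k-\|e\|\qquad\text{for all }a\text{ and all }t\in[2^{-k-1},2^{-k}].\tag{10}$$
Hence $(0,3e)$ is the only limit point of the graph over $t=0$.

*Step 2: the marginal functions.* Fix $y^*\in S^+$, and write $f=f_{y^*}$ and $m_k=\min y^*(A_k)$. Since $0\le m_k\le\delta_ky^*(e)$ and $\rho(t)\ge t^2+2$, we have
$$f(t)=t^2y^*(e)+\sum_k\lambda_k(t)m_k\qquad(t>0).$$
By (9), $f''\ge y^*(e)$ on $(0,\infty)$, and both $f(t)$ and $f'(t)$ tend to $0$ as $t\downarrow0$. Also $f(0)=3y^*(e)\ge0$. Consequently, for $t>0$ and $u\ge0$,
$$f'(t)\ge0,\qquad f(u)\ge f(t)+f'(t)(u-t)+\tfrac12y^*(e)(u-t)^2.\tag{11}$$

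*Step 3: $\partial_{y^*}F(t)=\{f'(t)\}$ for $t>0$.* Let $y\in M_{y^*}(t)$. For $(u,w)\in\operatorname{epi}F$,
$$f'(t)(u-t)-y^*(w-y)\le f'(t)(u-t)-f(u)+f(t)\le0 .$$
So $f'(t)\in\partial F(t,y)(y^*)$.

Conversely, let $(\xi,-y^*)$ be the weak* limit of $\varepsilon_n$-normals $(\xi_n,-y_n^*)$ at points $(t_n,y_n)\to(t,y)$ of $\operatorname{epi}F$, where $\varepsilon_n\to0$. Passing to a subsequence, we have $y_n\in c(t_n)+K$ for a single curve $c$ among the finitely many in Step 1. The curve $u\mapsto(u,y_n+c(u)-c(t_n))$ lies in $\operatorname{epi}F$. Applying (1) in both directions gives
$$|\xi_n-y_n^*(c'(t_n))|\le\varepsilon_n\|(1,c'(t_n))\|.$$
The sequence $(y_n^*)$ is bounded, and $c'(t_n)\to c'(t)$ in norm. Hence $\xi=y^*(c'(t))$.

Since $K$ is closed, $y\in c(t)+K$, so $y^*(c(t))\le f(t)$. The nonnegative differentiable function $y^*\circ c-f$ therefore vanishes at $t$. Its derivative vanishes there too, and $\xi=f'(t)$.

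*Step 4: (ii) fails.* By Step 3 and (11), $F$ is relaxed $K$-invex on $T$ with constant $0$. Moreover $f'(t)\,\eta(0,t)\le0$ for $t\in T$, so $0$ solves (AMVLI) on $T$ with $\omega=0$.

Since $-e\notin K$, some $y^*\in S^+$ satisfies $y^*(e)>0$. As $\rho(t)<3$ for small $t>0$, the point $0$ does not solve (SOP).

*Step 5: the case $\operatorname{int}K\ne\emptyset$.* Now $e+B_Y\subset K$, so $y^*(e)\ge1$ on $S^+$. Thus (11) gives the constant $\frac12$ on $T$. Also $\rho(t)e-3e\in-\operatorname{int}K$ for small $t>0$, so $0$ is not weakly efficient. To obtain invexity on all of $\Omega$, we show that $\partial_{y^*}F(0)=\emptyset$ for every $y^*\in S^+$.

We claim that every $(t,y)\in\operatorname{epi}F$ close enough to $(0,3e)$ satisfies
$$\big(u,\ y+(\rho(u)-\rho(t))e\big)\in\operatorname{epi}F\quad\text{for all }u\ge t\text{ close to }t.\tag{12}$$
If $K$ is normal, then $0\le c_a(t)\le y$ would imply $\|c_a(t)\|\le R\|y\|$, which (10) excludes. Hence $y\ge\rho(t)e$, and (12) follows. If $K$ is not normal, Lemma 3.3(iii) gives $c_a(u)\le2e$ for $0<u\le1$. Hence $(0,1]\times(3e+B_Y)\subset\operatorname{epi}F$, and (12) follows again.

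Suppose that $\xi\in\partial F(0,3e)(y^*)$. Take $\varepsilon_n$-normals $(\xi_n,-y_n^*)$ at points $(t_n,y_n)\to(0,3e)$ as in Definition 2.1, and put $s_n=\sqrt{t_n}$. Parametrize the curve in (12) by $u=s^2$. Its right derivative at $s_n$ is $d_n=(2s_n,(8s_n^3-1)e)$, also when $s_n=0$. By (1),
$$2s_n\xi_n+(1-8s_n^3)\,y_n^*(e)\le\varepsilon_n\|d_n\|.$$
In the limit $y^*(e)\le0$, which contradicts $y^*(e)\ge1$. □

**Remark 4.7.** Statement (ii) holds for every closed convex pointed cone in finite dimensions. It also holds for the positive cones of $\ell^1$ and $L^1[0,1]$, although the latter space lacks the Radon–Nikodým property.

It fails for the positive cones of $\ell^p$ ($1<p\le\infty$), $C[0,1]$ and the space $c$ of convergent sequences, where averages of disjointly supported positive unit vectors tend to zero. For $Y=c$, the counterexample satisfies every hypothesis that [15, Theorem 4.6] places on the spaces, $\eta$ and $F$, except the epi-Lipschitz property.

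Finally, we return to (GMVLI) and determine its exact constants.

**Theorem 4.8.** *Let $\eta$ satisfy Condition C, and let $F$ be relaxed $K$-invex on $\Omega$ with constant $\alpha\in\mathbb R$.*

(i) *If $\bar x$ solves (GMVLI) with constant $\beta$, then*
$$f_{y^*}(x)-f_{y^*}(\bar x)\ge\max\{\alpha,\beta/2\}\,\|\eta(x,\bar x)\|^2\qquad(x\in\Omega,\ y^*\in S^+).$$

(ii) *If $F$ is subdifferentiable on $\Omega$, then every solution of (SOP) solves (GMVLI) with constant $\alpha+\max\{\alpha,0\}$.*

*Hence, if $F$ is subdifferentiable on $\Omega$, $\alpha\ge0$ and $\beta\le2\alpha$, then (SOP) and (GMVLI) with constant $\beta$ have the same solutions.*

*Proof.* Fix $y^*\in S^+$ and $x\in\Omega$, and write $f=f_{y^*}$.

(i) The bound with $\alpha$ is Theorem 4.3(a). Put $v=\eta(x,\bar x)$ and $x_j=\bar x+\frac jNv$ for $0\le j<N$. Let $\xi_j\in\partial_{y^*}F(x_j)$ be given by (GMVLI), with $\xi_0$ independent of $N$. By (3),
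$$\langle\xi_j,v\rangle\ge\beta\tfrac jN\|v\|^2\qquad(1\le j<N).$$
Apply (2) at $x_j$ with target $x_{j+1}$ for $j<N-1$, and at $x_{N-1}$ with target $x$. In each case the value of $\eta$ is $v/N$. Summing gives
$$f(x)-f(\bar x)\ge\frac{\langle\xi_0,v\rangle+\alpha\|v\|^2}{N}+\frac{N-1}{2N}\,\beta\|v\|^2 .$$
Now let $N\to\infty$.

(ii) Let $\bar x$ solve (SOP), and put $w=\eta(\bar x,x)$ and $z=x+tw$ with $0<t<1$. Choose a subgradient in $\partial_{y^*}F(z)$, and apply (2) at $z$ with targets $x$ and $\bar x$. Adding the two inequalities with weights $1-t$ and $t$, as in [11], gives
$$(1-t)f(x)+tf(\bar x)\ge f(z)+\alpha t(1-t)\|w\|^2 .$$
Since $f(z)\ge f(\bar x)$, we get $f(x)-f(\bar x)\ge\alpha t\|w\|^2$. Letting $t\uparrow1$ and using $f(x)\ge f(\bar x)$, we obtain $f(x)-f(\bar x)\ge\max\{\alpha,0\}\|w\|^2$. For every $\xi\in\partial_{y^*}F(x)$, inequality (2) now gives
$$\langle\xi,w\rangle\le f(\bar x)-f(x)-\alpha\|w\|^2\le-\big(\alpha+\max\{\alpha,0\}\big)\|w\|^2 .$$
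This proves (ii). The last assertion follows because a solution of (GMVLI) remains one when $\beta$ decreases. □

**Example 4.9.** Let $X=Y=\mathbb R$, $K=[0,\infty)$ and $\eta(x,z)=x-z$. The map $F(x)=\{\mu x^2\}$ on $\mathbb R$ is relaxed $K$-invex with any constant $\alpha\le\mu$. The point $0$ solves (GMVLI) exactly when $\beta\le2\mu$. Taking $\mu=\max\{\alpha,\beta/2\}$ shows that Theorem 4.8(i) is sharp.

The two solution sets can differ for every pair $(\alpha,\beta)$ outside the range of Theorem 4.8.

- If $\alpha\ge0$ and $\beta>2\alpha$, take $\mu=\alpha$. Then $0$ solves (SOP) but not (GMVLI).
- If $\alpha<0$ and $\beta<0$, take $\mu=\max\{\alpha,\beta/2\}$. Then $0$ solves (GMVLI) but not (SOP).
- If $\alpha<0$ and $\beta>\alpha$, take $F(x)=\{\alpha x(x-1)\}$ on $[0,1]$. Its subdifferential is $\{\alpha(2x-1)\}$ in the interior, $(-\infty,-\alpha]$ at $0$ and $[\alpha,\infty)$ at $1$. So $F$ is relaxed $K$-invex with constant $\alpha$, and $0$ solves (SOP). But (GMVLI) would require $\beta\le\alpha(2x-1)/x$ for all $x\in(0,1)$, which fails near $1$.

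The first and third cases also show that the constant in Theorem 4.8(ii) is sharp.

## 5. Conclusions

Under attainment of the scalarizations and Condition C, relaxed $K$-invexity with a nonnegative constant makes every solution of (GMVLI) a scalarized solution, in any Banach spaces. The same holds for perturbations of order $o(\|\eta\|)$ and for thin test sets containing the candidate. For test sets that omit the candidate, it holds for all such maps with closed graph exactly when the ordering cone has a bounded base. For everywhere subdifferentiable maps, $\alpha\ge0$ and $\beta\le2\alpha$ is the exact range in which the two solution sets always agree.

## References

[1] S. Al-Homidan, Q. H. Ansari, Generalized Minty vector variational-like inequalities and vector optimization problems, Journal of Optimization Theory and Applications 144 (2010) 1–11.

[2] T. Q. Bao, B. S. Mordukhovich, Variational principles for set-valued mappings with applications to multiobjective optimization, Control and Cybernetics 36 (2007) 531–562.

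[3] A. Brøndsted, R. T. Rockafellar, On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society 16 (1965) 605–611.

[4] B. Chen, N. J. Huang, Vector variational-like inequalities and vector optimization problems in Asplund spaces, Optimization Letters 6 (2012) 1513–1525.

[5] G. P. Crespi, I. Ginchev, M. Rocca, Some remarks on the Minty vector variational principle, Journal of Mathematical Analysis and Applications 345 (2008) 165–175.

[6] G. P. Crespi, A. H. Hamel, C. Schrage, A Minty variational principle for set optimization, Journal of Mathematical Analysis and Applications 423 (2015) 770–796.

[7] G. P. Crespi, M. Rocca, C. Schrage, Variational inequalities characterizing weak minimality in set optimization, Journal of Optimization Theory and Applications 166 (2015) 804–824.

[8] F. Giannessi, On Minty variational principle, In: New Trends in Mathematical Programming, pp. 93–99, Kluwer, Dordrecht, 1998.

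[9] D. T. Luc, Existence results for densely pseudomonotone variational inequalities, Journal of Mathematical Analysis and Applications 254 (2001) 291–308.

[10] G. J. Minty, On the generalization of a direct method of the calculus of variations, Bulletin of the American Mathematical Society 73 (1967) 315–321.

[11] S. R. Mohan, S. K. Neogy, On invex sets and preinvex functions, Journal of Mathematical Analysis and Applications 189 (1995) 901–908.

[12] W. B. Moors, N. Ö. Tan, An abstract variational theorem, Journal of Convex Analysis 26 (2019) 1125–1144.

[13] W. B. Moors, S. J. White, A gentle introduction to James' weak compactness theorem and beyond, Methods of Functional Analysis and Topology 25 (2019) 35–83. Theorem numbers refer to the preprint *James' weak compactness theorem: an exposition*, arXiv:1705.06406.

[14] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

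[15] M. Oveisiha, M. Aghabagloo, Scalarized solutions of set-valued optimization problems and generalized variational-like inequalities, Filomat 31 (2017) 3953–3963.

[16] M. Oveisiha, J. Zafarani, Generalized Minty vector variational-like inequalities and vector optimization problems in Asplund spaces, Optimization Letters 7 (2013) 709–721.

[17] M. Oveisiha, J. Zafarani, On characterization of solution sets of set-valued pseudoinvex optimization problems, Journal of Optimization Theory and Applications 163 (2014) 387–398.

[18] X. M. Yang, X. Q. Yang, K. L. Teo, Some remarks on the Minty vector variational inequality, Journal of Optimization Theory and Applications 121 (2004) 193–201.
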